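# A Smooth Quasiconvex–Quasiconcave Kernel with No Pseudoconvex–Pseudoconcave Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sion's minimax theorem applies to quasiconvex–quasiconcave kernels, whereas Mond–Weir symmetric duality assumes pseudoconvexity–pseudoconcavity. We show that the second class is not uniformly dense in the first when both variables have dimension at least three. A skew-symmetric $C^\infty$ kernel is constructed such that every nearby quasiconvex–quasiconcave kernel is constant on a fixed open set. Strict and polynomial approximation within Sion's class therefore fail as well. When both variables have dimension $n\ge4$, the obstruction extends to mixed type nondifferentiable higher-order symmetric dual programs, provided that their generalized convexity hypotheses hold at all points and their higher-order terms vanish to first order at zero. In contrast, a generic continuous quasiconvex–quasiconcave kernel on compact convex sets has exactly one saddle point.

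**Keywords:** symmetric duality; self-duality; higher-order $\mathcal F$-pseudoconvexity; quasiconvex–quasiconcave kernels; shape-preserving approximation

## 1. Introduction

A pair of symmetric dual programs is generated by one function of two vector variables, called its kernel. Dantzig et al. [4] treated convex–concave kernels, and Mond and Weir [10] gave a pair suited to pseudoconvex–pseudoconcave ones. Mond and Schechter [9] added support functions, Chandra et al. [2] mixed the two models, and Chen [3] used higher-order $\mathcal F$-convexity. Ahmad, Verma and Al-Homidan [1] combined these features over cones and considered self-duality for skew-symmetric kernels. Saddle points, however, exist on compact convex sets for every continuous quasiconvex–quasiconcave kernel, by the theorem of Sion [12]. This raises a question: can every such kernel be brought under the hypotheses of [1] by an arbitrarily small perturbation?

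The nearest known results suggest that it can. For one vector variable, approximation theorems were obtained in the language of preferences by Kannai [6] and Mas-Colell [8]. A convex–concave kernel can be mollified, and then made strict by adding a small multiple of $|x|^2-|y|^2$. Warin [14] recently studied structure-preserving approximation of convex–concave functions. Khovanskii and Novikov [7] considered the related sets whose convex sections depend concavely on a parameter. Quasiconvexity survives neither averaging nor addition, and we know of no earlier answer for Sion's class.

In the present paper, the question is answered in the negative. Theorem 1 gives a smooth skew-symmetric kernel on a product of tetrahedra with a plateau that no small perturbation within Sion's class can remove. Theorem 2 shows, in each dimension $n\ge4$, that arbitrary sublinear functionals, support functions, partitions and normalized higher-order terms do not restore density, as long as the hypotheses are required at all points. Weak duality over a suitable pair of cones fails for every $C^1$ quasiconvex–quasiconcave kernel near the first example. Finally, Theorem 3 shows that uniqueness of the saddle point can still be obtained by perturbation.

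## 2. Preliminaries

Throughout, $\|\cdot\|$ is the supremum norm and $(a,b)$, used as a set, is the open segment between two points.

### 2.1. Definitions

**(a)** A function $K$ on a product $X\times Y$ of convex sets is a *Sion kernel* if every $K(\cdot,y)$ is quasiconvex and every $K(x,\cdot)$ is quasiconcave. For compact $X,Y$, the continuous Sion kernels form a closed subset $\mathcal S(X,Y)$ of $C(X\times Y)$. Each of them has a saddle point [12].

**(b)** A function $\phi$ is *semistrictly quasiconvex* if $\phi(a)<\phi(u)$ implies $\phi<\phi(u)$ on $(u,a)$. Strictly quasiconvex functions and pseudoconvex functions have this property.

**(c)** For a nonempty compact convex set $E$, put $s(x|E)=\max_{w\in E}w^Tx$.

**(d)** [1,3] Let $\mathcal F(x,u;\cdot)$ be real-valued and sublinear. A function $\phi$ is *higher-order $\mathcal F$-pseudoconvex* at $u$ with respect to $g$ if, for all $x,p$,

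$$\mathcal F(x,u;\nabla\phi(u)+\nabla_pg(u,p))\ge0\ \Rightarrow\ \phi(x)-\phi(u)-g(u,p)+p^T\nabla_pg(u,p)\ge0 .$$

It is *higher-order $\mathcal F$-convex* if the expression on the right is always at least the one on the left. This is the stronger property. We call $g$ *normalized* if $g(u,0)=0$ and $\nabla_pg(u,0)=0$, as is the case for $g=\frac12p^T\nabla^2\phi(u)p$.

**(e)** Partition the coordinates as $x=(x^1,x^2)$ and $y=(y^1,y^2)$, allowing empty parts. The kernel of the mixed pair in [1] is

$$K(x,y)=\sum_{j=1}^2\big[f^j(x^j,y^j)+s(x^j|E_j)-s(y^j|D_j)\big],\qquad f^j\in C^1 .$$

Consider the two families of functions $f^j(\cdot,v)+w^T(\cdot)$, $w\in E_j$, and $-f^j(u,\cdot)+z^T(\cdot)$, $z\in D_j$. We call $K$ *admissible* if their members are higher-order $\mathcal F$-pseudoconvex for $j=1$, and higher-order $\mathcal F$-convex for $j=2$, at all points and with normalized higher-order terms. Each of the four families may have its own $\mathcal F$, common to its members.

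These are hypotheses (i)–(iv) of [1, Theorem 1], required everywhere rather than at the feasible points for particular cones. We say that $K$ has a *single block* if all coordinates of $x$ and $y$ carry the same index $j$.

### 2.2. Two Lemmas

The first lemma applies the convolution by addition of level sets [11] in each variable.

**Lemma 1.** *Let $H:X\times Y\to[-L,L]$ be a Sion kernel, not necessarily continuous, where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$. For $t>0$, put*

$$I(x,y')=\inf_{x'\in X}\max\Big\{H(x',y'),\frac{|x-x'|}t-L\Big\},\qquad H_t(x,y)=\sup_{y'\in Y}\min\Big\{I(x,y'),L-\frac{|y-y'|}t\Big\}.$$

*Then $H_t$ is a Lipschitz Sion kernel on $\mathbb R^n\times\mathbb R^m$. On $X\times Y$, the value $H_t(x,y)$ lies between the infimum and the supremum of $H(x',y')$ over $|x-x'|,|y-y'|\le2Lt$.*

**Proof.** The maximum in the first formula is jointly quasiconvex in $(x,x')$, quasiconcave in $y'$, and $1/t$-Lipschitz in $x$. Hence $I$ is a Sion kernel, Lipschitz in $x$. The symmetric argument applies to $H_t$. For the last assertion, $x'=x$ gives $I(x,y')\le H(x,y')$, while points with $|x-x'|>2Lt$ give values above $L$. The supremum is treated in the same way. □

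**Lemma 2.** *Let $K$ be admissible on $X\times Y$ with a single block, and let $a\in X$, $u\in\operatorname{int}X$. There is a vector $\eta$ with the following property. Whenever $K(a,v)<K(u,v)$ for all $v$ in a nonempty compact set $V\subset Y$, the function $\max_{v\in V}K(\cdot,v)$ has a negative directional derivative at $u$ along $\eta$.*

**Proof.** Write $K=k(x,y)+s(x|E)-s(y|D)$. By sublinearity, there is $\eta$ with $\eta^T\xi\le\mathcal F(a,u;\xi)$ for all $\xi$. Let $v\in V$, and let $w\in E$ satisfy $w^Tu=s(u|E)$. Then $k(a,v)+w^Ta<k(u,v)+w^Tu$. Definition (d) with $p=0$ gives

$$\eta^T(\nabla_xk(u,v)+w)<0 .$$

By Danskin's theorem [5], the directional derivative in question is the largest of these numbers over the compact set of maximizing pairs $(v,w)$. □

## 3. A Skew-Symmetric Kernel on the Tetrahedron

Let $\Delta=\{x\in\mathbb R^4_+:\sum x_i=1\}$, with vertices $e_1,\dots,e_4$, and write $x^*=(x_3,x_4,x_1,x_2)$. Put $\rho(t)=te^{-1/t}$ for $t>0$ and $\rho(t)=0$ otherwise. This function is $C^\infty$, convex and nondecreasing. On $(0,\infty)$ it is log-concave and satisfies $0<\rho(t)\le t$. Fix

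$$c=10^{-2},\quad M=10^5,\quad P=10^{15},\quad\varepsilon=10^{-18},\quad Q=10^4/\rho(\varepsilon^2).$$

For $x\in\Delta$, let

$$\sigma=x_1+x_2,\qquad\alpha=\sigma+c(1-\sigma),\qquad\beta=1-\sigma+c\sigma,$$
$$\omega(\sigma)=\alpha^2-c^2\beta^2=(1-c^2)\,\sigma\,\big(2c+(1-c)^2\sigma\big).$$

Thus $\alpha,\beta\in[c,1]$, the function $\omega$ increases from $0$ to $1-c^4$, and $\omega(1-\sigma)=\beta^2-c^2\alpha^2$. For $y\in\Delta$, let

$$\ell(y)=4y_3-y_4-\varepsilon y_1-My_2,\qquad m(y)=8y_2-2-(y_3+y_4)/\varepsilon .$$

Then $-M\le\ell\le4$, $m\le6$, and

$$m(y)\ge0\ \Rightarrow\ y_2\ge\tfrac14\ \text{ and }\ y_3+y_4\le6\varepsilon. \tag{1}$$

With $\sigma,\alpha,\beta$ evaluated at the first argument, define

$$U(x,y)=\omega(\sigma)\ell(y)+\omega(1-\sigma)\ell(y^*),$$
$$N_0=\alpha\beta U,\qquad N_1=\alpha\beta\big(U+P\beta x_1\rho(m(y))\big),$$
$$W_0=200(x_1+x_3),\qquad W_1=W_0+Q\rho(x_2+x_3-x_4/40),$$
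$$\Phi_0=N_0-W_0^4,\qquad\Phi_1=N_1-W_1^4,\qquad\Phi_2(x,y)=\Phi_1(x^*,y^*).$$

Finally, put

$$\Phi=\max\{\Phi_0,\Phi_1,\Phi_2\},\qquad\varphi=\rho\circ\Phi,\qquad f_0(x,y)=\varphi(y,x)-\varphi(x,y). \tag{2}$$

The functions $U,\Phi_0,\Phi$ are invariant under $(x,y)\mapsto(x^*,y^*)$. We also need the following subsets of $\Delta$:

$$Z_0=\{x_1+x_3\le\tfrac1{100}\},\qquad Z_1=\{x_2+x_3\le x_4/40+\varepsilon^2\},\qquad Z_2=\{x:x^*\in Z_1\}.$$

**Lemma 3.**

*(i) If $\Phi_j(x,y)>0$, then $x\in Z_j$.*

*(ii) If $m(y)\le0$, then $\Phi_1(x,y)\le\Phi_0(x,y)$.*

*(iii) If $y_2>1/5$ and $\Phi_0(x,y)>0$, then $\Phi_1(x,y)\ge\Phi_0(x,y)$.*

**Proof.** We have $N_0\le8$ and $N_1\le8+6P<10^{16}$. Also, $W_0>2$ outside $Z_0$ and $W_1>10^4$ outside $Z_1$. This gives (i), and (ii) is immediate.

In (iii), $U>0$ and $\ell(y)\le4-M/5$, so $\omega(\sigma)(M/5-4)<4$. As $\omega(1/100)>2.9\cdot10^{-4}$, we get $\sigma<1/100$. Together with $x\in Z_0$, this yields $x_2+x_3<1/50$ and $x_4>49/50$. Hence $W_1=W_0$, while $N_1\ge N_0$. □

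**Lemma 4.** *The function $\varphi$ is $C^\infty$, quasiconcave in $x$ and convex in $y$.*

**Proof.** Each $\Phi_j$ is convex in $y$, and therefore so is $\varphi$. By (1), the relatively open sets

$$V_0=\{m(y)<0,\ m(y^*)<0\},\qquad V_1=\{y_2>\tfrac15,\ m(y^*)<0\},\qquad V_2=\{y:y^*\in V_1\}$$

cover $\Delta$. Lemma 3 gives

$$\max\{\Phi,0\}=\max\{\Phi_j,0\}\quad\text{on }\Delta\times V_j. \tag{3}$$

Thus $\varphi=\rho\circ\Phi_j$ there, which proves smoothness.

For quasiconcavity, it suffices by symmetry to fix $y\in V_j$ with $j\in\{0,1\}$. We claim that $\{x:N_j>0\}$ is convex and that $N_j^{1/4}$ is concave on it. Write

$$U=\lambda\alpha^2+\mu\beta^2,\qquad\lambda=\ell(y)-c^2\ell(y^*),\qquad\mu=\ell(y^*)-c^2\ell(y).$$

If $\lambda\le0$, then

$$N_j=\alpha\cdot\beta\cdot\beta\cdot\big(\lambda\alpha^2/\beta+\mu\beta+jP\rho(m(y))x_1\big).$$

All four factors are concave in $x$, so the claim follows from the concavity of the geometric mean. This covers $j=1$, because $\lambda\le4-M/5+c^2M<0$ on $V_1$. The case $j=0$, $\mu\le0$ is symmetric.

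If $j=0$ and $\lambda,\mu>0$, put $a=\sqrt\lambda\,\alpha+\sqrt\mu\,\beta$ and $b=\sqrt\lambda\,\alpha-\sqrt\mu\,\beta$. Then $8\sqrt{\lambda\mu}\,N_0=a^4-b^4$. The function $(a^4-b^4)^{1/4}$ is concave on $\{a>|b|\}$ by convexity of the $4$-norm. This proves the claim.

For $t\ge0$, the function $(W_j^4+t)^{1/4}$ is convex. Consequently,

$$\{x:\Phi_j>t\}=\{x:N_j>0,\ N_j^{1/4}>(W_j^4+t)^{1/4}\} \tag{4}$$

is convex. □

**Lemma 5.** *The numbers $\Phi(x,y)$ and $\Phi(y,x)$ are never both positive. Hence $f_0$ is a skew-symmetric $C^\infty$ Sion kernel.*

**Proof.** For $y\in Z_0$, both $\ell(y)$ and $\ell(y^*)$ are at most $0.04-0.99$, so $U(x,y)\le0$. By Lemma 3(i), $\Phi_0(x,y)$ and $\Phi_0(y,x)$ cannot both be positive.

Suppose that $\Phi(x,y)>0$ and $\Phi(y,x)>0$. Exchanging the variables and applying $*$ if necessary, we may assume that $\Phi_1(x,y)>0\ge\Phi_0(x,y)$. Then $x\in Z_1$ and $m(y)>0$. From $x\in Z_1$ we get

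$$\ell(x)\le-0.9x_4-\varepsilon x_1-Mx_2+4\varepsilon^2\le-\varepsilon(1-x_3)+4\varepsilon^2\le-0.9\varepsilon. \tag{5}$$

By (1), $1-\sigma(y)\le6\varepsilon$. Thus $\omega(\sigma(y))\ge0.9$ and $\omega(1-\sigma(y))\le6\varepsilon(2c+6\varepsilon)\le\varepsilon/8$. It follows that

$$U(y,x)\le0.9\,\ell(x)+\varepsilon/2<0. \tag{6}$$

So $\Phi_0(y,x)<0$. Since $x_2<1/4$, we have $m(x)<0$, and hence $\Phi_1(y,x)<0$ as well.

Therefore $\Phi_2(y,x)>0$, which requires $m(x^*)>0$. Then $x_4\ge1/4$, and (5) gives $\ell(x)\le-1/5$. By (6) and $y_3\le6\varepsilon$, the bracket in $N_1(y^*,x^*)$ is at most

$$-0.18+\varepsilon/2+36P\varepsilon<0 .$$

This contradicts $\Phi_2(y,x)>0$ and proves the first assertion.

It follows that $\{x:f_0(x,y)\le t\}$ equals $\{x:\varphi(y,x)\le t\}$ for $t\ge0$, and $\{x:\varphi(x,y)\ge-t\}$ for $t<0$. Both sets are convex by Lemma 4. Quasiconcavity in $y$ follows from skew symmetry. □

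From now on, indices are taken modulo $4$, and $1'=2$, $2'=1$, $3'=4$, $4'=3$. Let

$$q^1=\frac{(1,\varepsilon^2,\varepsilon,\varepsilon)}{(1+\varepsilon)^2},\qquad q^2=\frac{(1,1,\varepsilon,\varepsilon)}{2(1+\varepsilon)},\qquad q^3=(q^1)^*,\qquad q^4=(q^2)^*.$$

**Lemma 6.** *For all $i,j$, we have $q^i\in(q^{i-1},e_i)$ and $\Phi(e_i,q^{i'})>0$, while $\Phi\le0$ near $(q^i,q^j)$.*

**Proof.** By symmetry, only $i=1,2$ need be considered. The first assertion follows from

$$(1,\varepsilon^2,\varepsilon,\varepsilon)=\varepsilon(\varepsilon,\varepsilon,1,1)+(1-\varepsilon^2)e_1,\qquad(1,1,\varepsilon,\varepsilon)=(1,\varepsilon^2,\varepsilon,\varepsilon)+(1-\varepsilon^2)e_2 .$$

Since $m(q^2)=3/(1+\varepsilon)-2>1/2$, we have

$$\Phi_1(e_1,q^2)\ge-cM+Pc^2\rho(\tfrac12)-200^4>0 .$$

Also, $\Phi_0(e_2,q^1)=c\,\omega(1)(2\varepsilon-M\varepsilon^2)/(1+\varepsilon)^2>0$. Finally, no $q^i$ belongs to the closed set $Z_0\cup Z_1\cup Z_2$, so Lemma 3(i) gives the last assertion. □

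## 4. Remark

The points $(q^i,q^j)$ of Lemma 6 contain a closed cycle. Its index pairs are

$$(4,2)\to(1,2)\to(1,1)\to(2,1)\to(2,4)\to(3,4)\to(3,3)\to(4,3)\to(4,2). \tag{7}$$

Two kinds of step alternate.

**(A)** In a step $(i-1,i')\to(i,i')$, the variable $x$ moves toward $e_i$, where $f_0(\cdot,q^{i'})$ is negative.

**(B)** In a step $(j',j)\to(j',j-1)$, the variable $y$ moves away from $e_j$, where $f_0(q^{j'},\cdot)$ is positive.

A nearby Sion kernel cannot increase in either kind of step. As with cycles in revealed preference theory, all eight inequalities must then be equalities.

## 5. Approximation Theorems

Choose an odd nondecreasing $C^\infty$ function $\tau:\mathbb R\to[-1,1]$ that equals $-1$ near each of the four negative numbers $f_0(e_i,q^{i'})$. Then $f=\tau\circ f_0$ is a skew-symmetric $C^\infty$ Sion kernel with $\|f\|=1$.

**Theorem 1.** *(Persistent Plateau) There is a neighborhood of $(q^4,q^2)$ in $\Delta\times\Delta$ on which every Sion kernel $K$ with $\|K-f\|<1/2$ is constant. Such a kernel is not semistrictly quasiconvex in $x$, not semistrictly quasiconcave in $y$, and not real analytic.*

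**Proof.** By Lemma 6, there are neighborhoods $O_i$ of $q^i$ such that $f=0$ on every $O_i\times O_j$ and $f(e_i,\cdot)=-1$ on $O_{i'}$.

Let $a\in O_{i-1}$, $b\in O_i\cap(a,e_i)$ and $v\in O_{i'}$. Then $K(e_i,v)<-1/2<K(a,v)$ and $K(v,e_i)>1/2>K(v,a)$. Quasiconvexity and quasiconcavity give

$$K(b,v)\le K(a,v),\qquad K(v,a)\le K(v,b). \tag{8}$$

For $x,\tilde x$ near $q^4$, the vector $d=\tilde x-\varepsilon^2x$ has positive coordinates. Let $x^{(i)}\in\Delta$ be the positive multiple of

$$\varepsilon^2x+d_1e_1+\dots+d_ie_i,\qquad i=0,\dots,4 .$$

Then $x^{(0)}=x$, $x^{(4)}=\tilde x$ and $x^{(i)}\in(x^{(i-1)},e_i)$. When $x=\tilde x=q^4$, we have $x^{(i)}=q^i$. By continuity, $q^4$ has a neighborhood $O\subset O_4$ any two points of which are joined by such a chain, with $x^{(i)}\in O_i$. Applying $*$, we obtain a neighborhood $O'\subset O_2$ of $q^2$ any two points of which are joined by a chain through $O_3,O_4,O_1,O_2$.

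Take $x,\tilde x\in O$ and $y,\tilde y\in O'$. Follow the chain from $x$ to $\tilde x$ forward and the chain from $\tilde y$ to $y$ backward, alternating as in (7). By (8), $K(\tilde x,\tilde y)\le K(x,y)$. The two pairs can be exchanged, so $K$ is constant on $O\times O'$.

Moreover,

$$K(e_1,q^2)<K(q^4,q^2)<K(q^4,e_3).$$

Together with local constancy, this contradicts both semistrict properties. It also shows that $K$ is not constant, and hence not real analytic. □

For a general $\mathcal F$, an admissible kernel need not be a Sion kernel, and its descent directions need not follow segments. One further dimension allows us to confine them to thin tubes.

**Theorem 2.** *(Mixed Type Higher-Order Kernels) Let $n\ge4$, and identify $\Pi=\Delta\times[0,1]^{n-3}$ affinely with a convex body in $\mathbb R^n$. There are a skew-symmetric $C^\infty$ Sion kernel $\hat f$ on $\Pi\times\Pi$ and a number $\delta>0$ such that $\|K-\hat f\|\ge\delta$ for every admissible kernel $K$.*

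**Proof.** *Step 1: the kernel.* Write $\mathbf x=(x,\xi)$ and $\mathbf y=(y,\zeta)$, and put $\Lambda=16\max\Phi$. Let $\gamma_1,\dots,\gamma_4\ge0$ be smooth quasiconcave functions on $\Pi$ that vanish for $\xi_1\ge1/2$. They will be chosen in Step 2. Define

$$\psi(\mathbf x,\mathbf y)=\rho\big(\Phi(x,y)-\Lambda(\xi_1^4+\zeta_1)\big)+\sum_{i=1}^4\gamma_i(\mathbf x)\,\rho\big(y_i+\zeta_1-\tfrac32\big),$$
$$\hat f(\mathbf x,\mathbf y)=\psi(\mathbf y,\mathbf x)-\psi(\mathbf x,\mathbf y).$$

The function $\psi$ is convex in $\mathbf y$, and it is smooth by (3). Its first term is quasiconcave in $\mathbf x$, by (4) with $W_j^4+\Lambda\xi_1^4$ in place of $W_j^4$.

The first term vanishes unless $\xi_1,\zeta_1<1/2$, and the $i$th summand vanishes unless $y_i,\zeta_1>1/2$. Thus at most one term is present for each $\mathbf y$, and $\psi$ is quasiconcave in $\mathbf x$.

If $\psi(\mathbf x,\mathbf y)$ and $\psi(\mathbf y,\mathbf x)$ were both positive, then $\xi_1,\zeta_1<1/2$, so $\Phi(x,y)$ and $\Phi(y,x)$ would both be positive. As in Lemma 5, $\hat f$ is therefore a Sion kernel. It does not depend on the $\gamma_i$ where $\xi_1,\zeta_1\le1/2$.

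*Step 2: the tubes.* Contract the points $(q^i,0)$ and $(e_i,0)$ slightly, by one homothety, toward an interior point of $\Pi$. By Lemma 6, we obtain interior points $\mathbf q^i,\mathbf a^i$ with $\xi_1<1/2$ such that

$$\mathbf q^i\in(\mathbf q^{i-1},\mathbf a^i),\qquad\hat f(\mathbf q^i,\mathbf q^j)=0,\qquad\hat f(\mathbf a^i,\mathbf q^{i'})<0 .$$

The function $\hat f(\cdot,\mathbf q^{i'})$ is nonnegative on $[\mathbf q^{i-1},\mathbf q^i]$, since otherwise quasiconvexity would make it negative at $\mathbf q^i$.

Let $B_i$ be the closed ball of radius $r$ about $\mathbf q^i$. Let $H_i$ be the closed half-space containing $\mathbf q^{i-1}$ whose boundary passes through $\mathbf q^i$, orthogonally to the segment. Put $d=|\mathbf a^i-\mathbf q^{i-1}|$ and $d'=|\mathbf a^i-\mathbf q^i|<d$. For small $r$, the set $\operatorname{conv}(B_{i-1}\cup\{\mathbf a^i\})$ meets $\partial H_i$ in a ball of radius $rd'/\sqrt{d^2-r^2}<r$.

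Take $r$ small, and choose an open convex polytope $T_i$ containing this hull and sufficiently close to it. With $R_i=\overline T_i\cap H_i$, we then have

$$\overline T_i\subset\operatorname{int}\Pi\cap\{\xi_1<\tfrac12\},\qquad B_{i-1}\subset\operatorname{int}R_i,\qquad\overline T_i\cap\partial H_i\subset B_i, \tag{9}$$

and, for some $\theta>0$,

$$\hat f(\mathbf u,\mathbf y)-\hat f(\mathbf a^i,\mathbf y)\ge2\theta\qquad(\mathbf u\in R_i,\ \mathbf y\in B_{i'}). \tag{10}$$

Write $T_i=\bigcap_k\{\lambda_k>0\}$ with finitely many affine functions $\lambda_k$, and put $\gamma_i=\prod_k\rho\circ\lambda_k$. This function is smooth, log-concave, and positive exactly on $T_i$. For $\mathbf b^i=(e_i,(1,\dots,1))$, we have $\hat f(\cdot,\mathbf b^i)=-\rho(\frac12)\gamma_i$. Decreasing $\theta$, we may assume that

$$\hat f(\cdot,\mathbf b^i)\le-2\theta\ \text{ on }B_{i-1}\cup\{\mathbf a^i\},\qquad\hat f(\cdot,\mathbf b^i)=0\ \text{ on }\partial T_i. \tag{11}$$

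*Step 3: a single block.* Suppose that $K$ is admissible with a single block and $\|K-\hat f\|<\theta$. For a nonempty compact set $V\subset B_{i'}$, put $G=\max_{\mathbf y\in V}K(\cdot,\mathbf y)$. We claim that

$$\min_{B_i}G<\min_{B_{i-1}}G. \tag{12}$$

By (9) and (11), the compact set $\Sigma=\{\mathbf u\in R_i:K(\mathbf u,\mathbf b^i)\le-\theta\}$ contains $B_{i-1}$ and misses $\partial T_i$. Let $\mathbf u$ minimize $G$ on $\Sigma$, and suppose that $\mathbf u\in\operatorname{int}R_i$.

Take $\eta$ from Lemma 2 for the pair $\mathbf a^i,\mathbf u$. By (10), $G$ decreases along $\eta$. If $K(\mathbf u,\mathbf b^i)=-\theta$, then $K(\mathbf a^i,\mathbf b^i)<K(\mathbf u,\mathbf b^i)$ by (11), so $K(\cdot,\mathbf b^i)$ decreases along the same $\eta$. Hence a short step stays in $\Sigma$, whether or not this constraint is active. This contradicts minimality.

Every minimizer therefore lies in $\overline T_i\cap\partial H_i\subset B_i$, and none lies in $B_{i-1}$. This proves (12).

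Put $v_{ij}=\min_{\mathbf x\in B_i}\max_{\mathbf y\in B_j}K(\mathbf x,\mathbf y)$. Taking $V=B_{i'}$ in (12) gives $v_{i,i'}<v_{i-1,i'}$. The kernel $-K(\mathbf y,\mathbf x)$ is also admissible with a single block, and it is equally close to $\hat f$. Applying (12) to it with $V=\{\mathbf x\}$ gives

$$\max_{B_{j-1}}K(\mathbf x,\cdot)<\max_{B_j}K(\mathbf x,\cdot)\qquad(\mathbf x\in B_{j'}).$$

Thus $v_{j',j-1}<v_{j',j}$. The numbers $v_{ij}$ decrease strictly around (7), which is impossible.

*Step 4: the other partitions.* Suppose that two coordinates of $\mathbf x\in\mathbb R^n$ lie in different blocks. The mixed second differences of $K$ in these coordinates vanish, and this property passes to uniform limits. It fails for $\hat f(\cdot,\mathbf b^1)$, because a smooth compactly supported function with an identically zero mixed derivative is zero. A split of $\mathbf y$ is treated symmetrically.

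In the remaining case, $K$ is a function of $\mathbf x$ plus a function of $\mathbf y$. This property also passes to uniform limits. It fails for $\hat f$, since $\hat f(\cdot,\mathbf b^1)$ is not constant, whereas $\hat f(\cdot,\mathbf y)=0$ when $y$ is the center of $\Delta$ and $\zeta_1=1$.

There are finitely many partitions, so a common $\delta>0$ exists. □

### 5.1. Weak Duality

For closed convex cones $C_1,C_3$ with positive polar cones $C_1^*,C_3^*$, the first-order Mond–Weir pair contained in [1] is as follows.

**Primal Problem:** Minimize $K(x,y)$ subject to $x\in C_1$, $-\nabla_yK(x,y)\in C_3^*$, $y^T\nabla_yK(x,y)\ge0$.

**Dual Problem:** Maximize $K(u,v)$ subject to $v\in C_3$, $\nabla_xK(u,v)\in C_1^*$, $u^T\nabla_xK(u,v)\le0$.

Extend kernels from $\Delta\times\Delta$ to $(\mathbb R^4_+\setminus\{0\})^2$ by homogeneity of degree zero in each variable. Let $B\subset O'$ be a closed ball about $q^2$ in the relative interior of $\Delta$, with $O'$ as in the proof of Theorem 1. Take $C_1=\mathbb R^4_+$ and $C_3=\mathbb R_+B$.

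**Corollary 1.** *For these cones, weak duality fails for every $C^1$ Sion kernel $K$ with $\|K-f\|<1/2$.*

**Proof.** By Theorem 1, $\nabla_xK(q^4,q^2)=0$. Thus $(q^4,q^2)$ is dual feasible, with value greater than $-1/2$.

Let $\bar y$ maximize $K(e_1,\cdot)$ on $B$, and hence on $C_3\setminus\{0\}$. The first-order condition and Euler's identity show that $(e_1,\bar y)$ is primal feasible. Its value is less than $-1/2$. □

### 5.2. Uniqueness of the Saddle Point

Baire category arguments for the uniqueness of saddle points go back at least to Tan et al. [13]. In $\mathcal S(X,Y)$, the density step cannot rest on strict kernels, by Theorem 1. A different perturbation is available.

**Theorem 3.** *(Generic Uniqueness) Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty compact convex sets. The kernels with exactly one saddle point form a dense $G_\delta$ subset of $\mathcal S(X,Y)$.*

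**Proof.** The saddle points of $K$ form the product of $X_K=\operatorname{argmin}_x\max_yK$ and $Y_K=\operatorname{argmax}_y\min_xK$. Both sets depend upper semicontinuously on $K$, so $\{K:\operatorname{diam}X_K<1/k\}$ is open for each integer $k\ge1$. By symmetry and Baire's theorem, it suffices to show that this set is dense.

Let $K$ have a saddle point $(\bar x,\bar y)$. We may assume that $K(\bar x,\bar y)=0$. For $\kappa>0$, define

$$A=\big\{(x,y):x\in\operatorname{conv}\big(\{\bar x\}\cup\{a\in X:K(a,y)\le-\kappa\}\big)\big\}.$$

Then $\{K\le-\kappa\}\subset A\subset\{K\le0\}$. The set $\{y:(x,y)\notin A\}$ is empty for $x=\bar x$. For $x\ne\bar x$, it is the intersection of the convex sets $\{y:K(a,y)>-\kappa\}$ over all $a\in X$ with $x\in[\bar x,a]$.

Put $H=\min\{K,-\kappa\}$ on $A$ and $H=\max\{K,0\}$ elsewhere. The set $\{H\le\lambda\}$ equals $A$ for $-\kappa\le\lambda<0$, and equals $\{K\le\lambda\}$ for all other $\lambda$. Thus $H$ is a Sion kernel. Moreover,

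$$\|H-K\|\le\kappa,\qquad H(\bar x,\cdot)\le-\kappa,\qquad H(x,\bar y)\ge0\quad(x\ne\bar x).$$

Apply Lemma 1. For small $t$, uniform continuity of $K$ gives $\|H_t-K\|\le2\kappa$ on $X\times Y$. The defining formulas give $H_t(\bar x,\cdot)\le-\kappa$, and $H_t(x,\bar y)\ge0$ whenever $|x-\bar x|\ge Lt$. Hence $X_{H_t}$ lies within distance $Lt$ of $\bar x$. Since $\kappa$ and $t$ can be arbitrarily small, density follows. □

## 6. Special Cases

**(i)** Let $X,Y$ be compact convex sets of dimension at least three. Embed $\Delta$ affinely in the relative interior of each, and apply Lemma 1 to $f$ with small $t$. By Theorem 1, the resulting kernel has a neighborhood in $\mathcal S(X,Y)$ containing no kernel that is semistrictly quasiconvex in $x$ or semistrictly quasiconcave in $y$. In particular, the pseudoconvex–pseudoconcave kernels of [10] are not dense in $\mathcal S(X,Y)$.

**(ii)** The same neighborhood contains no polynomial. Thus the Weierstrass theorem has no shape-preserving version for Sion's class in these dimensions.

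**(iii)** Let $\mathcal F(x,u;\xi)=(x-u)^T\xi$, and let $K$ be admissible with a single block, support functions being allowed as in [9]. Then $K$ is a Sion kernel, since a maximum of pseudoconvex functions is quasiconvex. By Theorem 1 and Lemma 2, $\|K-f\|\ge1/2$ on $\Delta\times\Delta$. So dimension three suffices for this choice of $\mathcal F$.

**(iv)** The terms $\frac12p^T\nabla_{yy}f^j\,p$ and $\frac12r^T\nabla_{xx}f^j\,r$ are normalized. Hence Theorem 2 covers the second-order specializations of [1], whenever their hypotheses hold at all points.

## 7. Conclusions

When both variables have dimension at least three, the difference between Sion's hypotheses and those of Mond and Weir cannot be removed by approximation. It occurs already for a smooth skew-symmetric kernel. In equal dimensions $n\ge4$, it persists for all admissible mixed type nondifferentiable higher-order kernels. Uniqueness of the saddle point is nevertheless generic in every finite dimension.

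We have not decided density when one variable has dimension one or two, or for a general $\mathcal F$ in dimension three. Theorem 2 also makes no assertion about hypotheses imposed only at the feasible points for one fixed pair of cones.
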